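# AGT: Anchored Gradient Transport for Nonlinear Predictors under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient transport recomputes a delayed hypergradient at other parameters while keeping its adjoint fixed. The IGT-OMD algorithm of Amoh, Parker and Marrero always transports to the current parameters. We ask whether this is the right destination when the predictor is nonlinear and the losses are adversarial and convex in its output. With its prescribed buffer, IGT-OMD has linear regret for every step size, already on a nearly linear predictor with three parameters. Transporting each new gradient to *earlier* parameters removes the obstruction. For every smooth predictor with a uniformly surjective Jacobian, our algorithm, **AGT**, has expected regret $O(\sqrt{\sigma T}+T/\sqrt M)$, where $\sigma$ bounds the queue length and $M\le 3T$ is the expected total number of backward passes. The bound is dimension-free, has no logarithmic factor, and matches the lower bound for linear predictors. Curvature affects only the constant. Earlier $O(\sqrt T)$ guarantees for gradient methods require either a Hessian-compatible predictor or curvature that vanishes with $T$.

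## 1 Introduction

In decision-focused learning, a predictor with parameters $\theta$ produces a forecast $c(\theta)$, a solver turns the forecast into a decision, and the loss is revealed later. Amoh, Parker and Marrero [1] observed that a late hypergradient need not be used where it was generated. With the inner solution and adjoint held fixed, one backward pass recomputes it at any other parameter vector. Their algorithm, IGT-OMD, uses these passes to move a buffer of recent gradients to the current parameters.

The formula accepts any destination, however. We therefore ask: *where should a gradient be transported, and how many transports are needed?* For an affine predictor the destination makes no difference, so the question concerns nonlinear predictors.

**Why a moving destination fails.** A gradient is an adjoint multiplied by the transposed Jacobian of the predictor. When IGT-OMD evicts a gradient, that gradient keeps the Jacobian of its eviction time. If the parameters travel around a loop, gradients formed with different Jacobians can cancel although their adjoints do not. The learner then sees no reason to move, while a fixed predictor gains on it during every loop.

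**AGT: transport into the past.** We group arrivals into blocks and transport all gradients of a block to its *anchor*, the iterate at which the block began. They now share one Jacobian, so a small sum of gradients certifies a small sum of adjoints. Using an old Jacobian causes a linearization error, but that error is proportional to the adjoint sums of the sub-blocks. A faster learner inside each sub-block earns a profit whenever this sum is large. We nest such learners so that each pays for the error of the one above it.

**Contributions.** **(1)** *Algorithm.* AGT keeps no replay buffer and makes at most three backward passes per arrival. **(2)** *Optimal rate.* Its regret is $O(\sqrt{\sigma T}+T/\sqrt M)$ at any finite curvature (Theorem 1), which is optimal in $T$, $\sigma$ and $M$ (Theorem 2). On average, one pass every $\sigma+1$ rounds suffices for the rate $\sqrt{(\sigma+1)T}$. **(3)** *Separation.* IGT-OMD needs a buffer of length $\Omega(T)$ to reach that rate (Theorem 3). **(4)** *Bounded domains.* The rate extends to smooth reparameterizations between compact convex sets, if the learner may use an arbitrarily thin neighborhood of the domain (Theorem 4).

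### 1.1 Related Work

Table 1 lists the closest guarantees. Losses that become convex after a change of variables are called hidden-convex. Building on Amid and Warmuth [2], Ghai, Lu and Hazan [3] proved $O(T^{2/3})$ regret for online gradient descent (OGD) under *Hessian compatibility*: $(JJ^\top)^{-1}$ must be a Hessian in prediction space, where $J$ is the Jacobian. Barakat et al. [4] improved this to $O(\sqrt T)$, showed that OGD can have linear regret without compatibility, and asked whether every algorithm needs the condition. We show that learners with transport do not. Our oracle differs from theirs, which returns the gradient only at the played point.

Near-convexity arguments for neural networks [5] need no lower bound on the Jacobian, but leave a term linear in $T$. Perturbed-leader methods [6] need a global optimization oracle and depend on the dimension. Transport has also been used for momentum in stochastic optimization [7, 8]. The analysis in [1] assumes a fixed objective that is strongly convex in $\theta$, so Theorem 3 concerns a different regime.

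Several of our tools have precedents. Nested restarted learners appear in swap-regret minimization [9, 10], and nested reference points in variance reduction [11]. Our estimator is a single-term randomized telescope [12]. Charging delay to the movement of an undelayed learner follows [13]. Theorem 2 adapts the standard arguments of [14, 15]. Lemma 6 combines the tree of [9, 10] with a contraction used in online boosting [16] and hidden-convex optimization [17].

**Table 1.** Regret for adversarial losses that are convex in the prediction.

| Method | Predictor | Delay | Passes per round | Regret |
|---|---|---|---|---|
| Delayed OGD [18] | affine | yes | 1 | $O(\sqrt{(\sigma+1)T})$ |
| OGD [5] | $L$-Lipschitz Jacobian | no | 1 | $O(\sqrt T+LT)$ |
| OGD [4] | Hessian-compatible | no | 1 | $O(\sqrt T)$ |
| OGD [4] | incompatible | no | 1 | $\Omega(T)$ |
| IGT-OMD [1] | A2 below | yes | $\sigma+1$ | $\Omega(T)$ (Theorem 3) |
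| **AGT** | A2 below | yes | $1/(\sigma+1)$ on average | $O(\sqrt{(\sigma+1)T})$ |

## 2 Problem Formulation

### 2.1 Delayed Learning through a Nonlinear Predictor

Let $c:\mathbb R^p\to\mathbb R^q$ have Jacobian $J$. In round $t$ the learner plays $\theta_t$, starting from a given $\theta_1$. The environment then chooses $\ell_t:\mathbb R^q\to\mathbb R$, and the learner suffers $\ell_t(c(\theta_t))$. Feedback for round $s$ arrives at the end of round $s+d_s$. As in [1], the queue is $Q_t=\{s\le t:s+d_s>t\}$. Losses and arrivals may depend on the entire past, including coins the learner has already drawn.

For a radius $D>0$, define
$$
\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(c(\theta_t))-\min_{\|y-c(\theta_1)\|\le D}\ \sum_{t=1}^T\ell_t(y).
$$
The benchmark includes every fixed parameter vector whose prediction is within $D$ of the initial one.

### 2.2 Transport with a Frozen Adjoint

Suppose the inner objective is $\Omega(w)-\langle c(\theta),w\rangle$, with $\Omega$ smooth and strongly convex. Write $w^*(y)$ for the decision at forecast $y$, and let $\ell_t(y)=\mathcal L_{\mathrm{true},t}(w^*(y))$. The adjoint of [1] is then
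$$
v_s=(\nabla^2\Omega)^{-1}\nabla_w\mathcal L_{\mathrm{true},s}=\nabla\ell_s(c(\theta_s)),
$$
and their re-evaluation formula at a destination $\xi$ becomes
$$
g_s(\xi)=J(\xi)^\top v_s. \tag{1}
$$

We take (1) as the oracle, allowing $v_s$ to be any subgradient of $\ell_s$ at $c(\theta_s)$. One *pass* returns $g_s(\xi)$ for an arrived round $s$ and a chosen $\xi$. The learner has no other access to the predictor or the losses. The ordinary stale gradient is the pass with $\xi=\theta_s$.

For a finite set of contexts, $c$ stacks the predictions for all contexts and $\ell_t$ reads one of them. A pass then touches a single example. Inverting $c$ would reduce the problem to convex learning, but would involve all contexts.

## 3 AGT Algorithm

### 3.1 Building Blocks

**Anchors.** AGT maintains offsets $u_0,\dots,u_{K-1}\in\mathbb R^p$. They define anchors $\xi_0=\theta_1$ and $\xi_{j+1}=\xi_j+u_j$. The learner plays $\xi_K$. Level $j$ runs gradient descent on $u_j$, using gradients transported to $\xi_j$.

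**Scales.** Let $\beta$ be the curvature parameter of Section 4.1, and let $\eta_0>0$. Set
$$
n=\lfloor216\beta\rfloor+1,\quad \omega_j=\min\{1,2^{n-j}\},\quad \rho_j=\frac{12D\omega_j^2}{n},\quad \eta_{j+1}=(1+\omega_j)\eta_j,\quad \lambda_j=\frac{\rho_j}{\eta_j}.
$$
Level $j$ has radius $\rho_j$, step size $\eta_j$ and restart threshold $\lambda_j$. Let $K$ be the least integer $K\ge n$ with $\lambda_K\le1$. Put $W=\sum_{j<K}\omega_j^2$ and $\pi_j=\omega_j^2/W$ for $0\le j<K$.

The first $n$ levels have equal radii and together cover the distance to the comparator. Later radii shrink geometrically, which lets the step sizes converge.

### 3.2 Per-Round Procedure

> **Algorithm 1 (AGT).** Input: $\eta_0$ and a sampling rate $\delta\in(0,1]$. Initialize $u_j=H_j=0$ for $j<K$. In each round, play $\xi_K$. Then process the arrivals $s$ one at a time.
>
> **Phase 1: Transport.** With probability $1-\delta$, set all $\hat g_j=0$. Otherwise draw $I\sim\pi$ and set, for $0\le j\le K$,
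> $$\hat g_j=\frac1\delta\left[g_s(\xi_0)+\mathbf 1\{I<j\}\,\frac{g_s(\xi_{I+1})-g_s(\xi_I)}{\pi_I}\right].$$
>
> **Phase 2: Accumulate.** Set $H_j\leftarrow H_j+\hat g_j$ for every $j<K$.
>
> **Phase 3: Update.** For $j=K-1,K-2,\dots,0$: if $\|H_j\|<\lambda_j$, set $u_j\leftarrow-\eta_jH_j$ and exit the loop. Otherwise *restart* level $j$ by setting $u_j=H_j=0$, and continue.

A level is inspected only when all finer levels have just restarted. Immediately after level $j$ restarts we have $\xi_K=\xi_j$, so every anchor is an earlier iterate.

The *exact variant* uses $\hat g_j=g_s(\xi_j)$ for all $j$. It is deterministic, and we analyze it with $\delta=1$.

### 3.3 Cost and Memory Analysis

A sampled arrival costs three passes and $O(Kp)$ arithmetic. An unsampled arrival changes nothing. The expected number of passes is at most $3\delta T$. The state consists of $2K$ vectors, and each adjoint is discarded once processed. With the tuning below, $K=O(1+\beta+\log(\kappa T))$.

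## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Assumptions

- **A1 (Losses).** Each $\ell_t$ is convex and 1-Lipschitz.
- **A2 (Predictor).** On the ball of radius $28D$ around $\theta_1$, the Jacobian is $L$-Lipschitz in operator norm, and $\|v\|\le\|J(\theta)^\top v\|\le\kappa\|v\|$ for all $v\in\mathbb R^q$.
- **A3 (Queue).** $|Q_t|\le\sigma<T$ for all $t$.

The curvature parameter is $\beta=LD$. The lower constant 1 in A2 is a choice of units for $\theta$. If the singular values are instead at least $\mu$, then $\beta=LD/\mu^2$. Lazy training [19] is the regime in which a quantity of this form is small. We do not assume that it is small. We also allow $p>q$, so $c$ need not be injective.

### 4.2 Regret of AGT

The first result shows that curvature does not change the rate.

**Theorem 1 (Backward transport).** *Assume A1–A3 and let $1\le M\le3T$. Run AGT with*
$$
\delta=\frac{M}{3T},\qquad \eta_0=\frac{\rho_0}{20\kappa n\,2^{n/2}\sqrt{T(3\sigma+1/\delta)}}.
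$$
*It makes at most $M$ passes in expectation, and*
$$
\mathbb E\,\mathrm{Regret}_T\le63\cdot2^{108\beta}\,\kappa D\sqrt{T\left(\sigma+\frac TM\right)}.
$$
*The exact variant, tuned with $M=3T$, satisfies this regret bound surely and uses $K+1$ passes per arrival.*

Neither $p$ nor $q$ appears in the bound. Taking $M=T/(\sigma+1)$ gives $O(\sqrt{(\sigma+1)T})$. Thus the number of transports needed for the optimal rate *decreases* as the queue grows.

### 4.3 Matching Lower Bound

Both terms in Theorem 1 are needed even without curvature.

**Theorem 2 (Optimality).** *Let $p=q=1$, $c(\theta)=\theta$, $\theta_1=0$ and $M\ge1$. For every learner that makes at most $M$ passes in expectation, some environment satisfying A1 and A3 forces*
$$
\mathbb E\,\mathrm{Regret}_T\ge\frac D7\sqrt{T\left(\sigma+\frac TM\right)}.
$$

For each fixed $\kappa$ and $\beta$, and $1\le M\le 3T$, the minimax regret is therefore $\Theta\big(D(\sqrt{\sigma T}+T/\sqrt M)\big)$.

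### 4.4 Lower Bound for a Forward Buffer

We next examine whether transport to the current parameters, as performed in [1], does as well. With constant delay $\sigma$ and a first-in-first-out buffer of length $m$, the Euclidean IGT-OMD update is
$$
\theta_{t+1}=\theta_t-\eta\Big[g_{t-\sigma}(\theta_t)+\sum_{s=t-\sigma-m}^{t-\sigma-1}\big(g_s(\theta_t)-g_s(\theta_{t-1})\big)\Big], \tag{2}
$$
where $g_s=0$ for $s\le0$. Under constant delay, the step-size schedule of [1] is constant from the first arrival onward.

**Theorem 3 (Cost of eviction).** *For every $0<\beta\le1/28$ there is a quadratic predictor on $\mathbb R^3$, satisfying A2 with $D=2$, $\kappa=3$ and $LD=\beta$, with the following property. For all $T$, $\sigma$, $m$ and $\eta>0$, some linear losses satisfying A1 make (2) incur*
$$
\mathrm{Regret}_T\ge\frac{\beta}{144}\,T\sqrt{\frac{\sigma+1}{m+\sigma+1}}.
$$

The choice $m=\sigma$ in [1] gives linear regret. Matching Theorem 1 with (2) requires $m+\sigma=\Omega(T)$.

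### 4.5 Bounded Domains

Assumption A2 gives the learner room around its comparators. In [3, 4] the predictor is instead a diffeomorphism between compact convex sets. Any positive margin is enough for us.

**Theorem 4 (Thin neighborhoods).** *Assume A1 and A3. Let $\Theta\ni\theta_1$ be compact and convex, and let $c(\Theta)$ be convex with diameter at most $D$. Suppose $\|\theta-\theta'\|\le\|c(\theta)-c(\theta')\|$ on $\Theta$, and that the Jacobian bounds of A2 hold on the $\varepsilon$-neighborhood of $\Theta$. Measure regret against the best $\theta\in\Theta$.*

*(a) A deterministic learner that stays in this neighborhood has regret at most $C\sqrt{(\sigma+1)T}$, using at most $C\log(2T)$ passes per arrival. The constant $C$ depends only on $\kappa,L,D,\varepsilon$.*

*(b) If $\sigma=0$, then for every $\alpha>0$ a deterministic learner that stays in $\Theta$ has regret at most $\alpha T+C'$. The constant $C'$ depends only on $\kappa,L,D,\alpha$.*

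## 5 Conclusion

For nonlinear predictors, the destination of transport matters. The forward buffer of IGT-OMD can leave linear regret. Transporting each gradient on arrival to a few earlier iterates attains the minimax rate of the linear problem, across queue lengths and budgets.

**Limitations and Future Work.** The constant in Theorem 1 is exponential in $\beta$. We have not optimized it and do not know whether exponential growth is necessary. We also do not know whether Theorem 4(a) holds with no margin. The analysis assumes exact inner solves and convexity in the prediction. Convexity holds for unconstrained quadratic decision layers with convex true loss, and for surrogates such as SPO+ [20], but not for every decision loss. Surjectivity of the Jacobian requires $p\ge q$. We report no experiments.

## A Proofs

### A.1 Proof of Theorem 1 (Backward Transport)

We first analyze a stream of $N$ arrivals and then account for delay. Lemmas 1–4 hold for every $N\ge1$ and $\eta_0>0$, and for both variants.

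Number the arrivals $i=1,\dots,N$ in processing order. Write $v^i$ for the adjoint of arrival $i$, so $\|v^i\|\le1$. Let $\xi_j^i$ and $u_j^i$ be the state just before it is processed, and let $\tilde\theta_i=\xi_K^i$. Let $\mathbb E_i$ condition on everything determined before its coins are drawn, including $v^i$. Put $\Gamma=2\kappa n$ and $\nu=\Gamma^2/\delta$.

The definitions in Section 3.1 give
$$
W\le n+\tfrac43,\qquad \sum_{j<K}\rho_j\le28D,\qquad L\rho_j\le\frac{\omega_j^2}{18},\qquad \eta_K\le5\cdot2^n\eta_0. \tag{3}
$$
The last inequality uses $\prod_{k\ge0}(1+2^{-k})<5$. They also give
$$
\lambda_j/\lambda_{j+1}=2\quad(j<n),\qquad 4\le\lambda_j/\lambda_{j+1}\le8\quad(j\ge n). \tag{4}
$$
Phase 3 keeps $\|u_j\|\le\eta_j\lambda_j=\rho_j$. Hence all anchors lie in the ball where A2 holds.

**Lemma 1 (Estimator).** *For each arrival, $\mathbb E_i\hat g_j^i=J(\xi_j^i)^\top v^i$, and*
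$$
\mathbb E_i\|\hat g_j^i\|^2\le\nu,\qquad \mathbb E_i\|\hat g_{j+1}^i-\hat g_j^i\|^2\le(\omega_j/18)^2\nu,
$$
$$
\mathbb E_i\max_j\|\hat g_j^i\|\le\Gamma,\qquad \mathbb E_i\sum_{j<K}\|\hat g_{j+1}^i-\hat g_j^i\|\le\Gamma.
$$

*Proof.* Unbiasedness follows by telescoping. By (3), the gradients at $\xi_j$ and $\xi_{j+1}$ differ by at most $\omega_j^2/18=\pi_jW/18$. On a sampled arrival, every estimate therefore has norm at most $(\kappa+W/18)/\delta\le\Gamma/\delta$.

The difference $\hat g_{j+1}-\hat g_j$ vanishes unless the arrival is sampled and $I=j$. This event has probability $\delta\pi_j$, and on it the difference has norm at most $W/(18\delta)$. The four bounds follow, using $W\le\Gamma^2$ and $W/18\le\Gamma$. For the exact variant they follow directly from A2 and (3). ∎

**Blocks.** For $j<K$, the restarts of level $j$ cut the stream into a partition $\mathcal P_j$ of nonempty blocks. Only the last block can be unfinished. Let $\mathcal P_K$ consist of single arrivals. Each $\mathcal P_{j+1}$ refines $\mathcal P_j$. The anchor $\xi_j$ is constant on blocks of $\mathcal P_j$, and $u_j$ is constant on blocks of $\mathcal P_{j+1}$.

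For $b\in\mathcal P_j$, define
$$
Z_b=\sum_{i\in b}v^i,\qquad X_b=\sum_{i\in b}\hat g_j^i,\qquad Y_b=\sum_{i\in b}\hat g_{j-1}^i\quad(j\ge1).
$$
Thus $X_b$ measures the block at its own anchor, and $Y_b$ measures it at its parent's anchor. Set
$$
U_j=\nu N+\mathbb E\sum_{b\in\mathcal P_j}\|X_b\|^2,\qquad S_j=\mathbb E\sum_{b\in\mathcal P_j}\|Z_b\|.
$$

**Lemma 2 (Block sums).** *For $j\le K$ and $j<K$, respectively,*
$$
S_j\le\frac{\lambda_j}{2}+\frac{3U_j}{2\lambda_j},\qquad \nu N+\mathbb E\sum_{b\in\mathcal P_{j+1}}\|Y_b\|^2\le\Big(1+\frac{\omega_j}{3}\Big)U_{j+1}.
$$

*Proof.* Whether arrival $i$ starts a new block is decided before its coins are drawn. So for adapted vectors $e_i$ with $\mathbb E_ie_i=0$, the cross terms within each block have mean zero, and
$$
\mathbb E\sum_{b\in\mathcal P_j}\Big\|\sum_{i\in b}e_i\Big\|^2=\sum_i\mathbb E\|e_i\|^2. \tag{5}
$$

On $b\in\mathcal P_j$, A2 gives $\|Z_b\|\le\|J(\xi_j)^\top Z_b\|$. The vector $X_b-J(\xi_j)^\top Z_b$ is a block sum of centered estimates. Lemma 1 and (5) therefore give
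$$
\mathbb E\sum_{b\in\mathcal P_j}\|Z_b\|^2\le2U_j. \tag{6}
$$

For $j<K$, every finished block has $\|X_b\|\ge\lambda_j$, so $\lambda_j^2\,\mathbb E|\mathcal P_j|\le\lambda_j^2+U_j$. This also holds for $j=K$, because $\lambda_K^2N\le\nu N$. Summing the inequality $\|Z_b\|\le\lambda_j/2+\|Z_b\|^2/(2\lambda_j)$ and using (6) proves the first claim.

For $b\in\mathcal P_{j+1}$, the vector $Y_b-X_b$ equals $(J(\xi_j)-J(\xi_{j+1}))^\top Z_b$ plus a block sum of the centered differences $\hat g_j-\hat g_{j+1}$. Minkowski's inequality, (3), (5), (6) and Lemma 1 give
$$
\Big(\mathbb E\sum_b\|Y_b-X_b\|^2\Big)^{1/2}\le\frac{\omega_j^2}{18}\sqrt{2U_{j+1}}+\frac{\omega_j}{18}\sqrt{\nu N}\le\frac{\omega_j}{7}\sqrt{U_{j+1}}.
$$
Applying Minkowski's inequality again and squaring yields
$$
\mathbb E\sum_b\|Y_b\|^2\le\mathbb E\sum_b\|X_b\|^2+\Big(\frac27+\frac1{49}\Big)\omega_jU_{j+1}.
$$
Since $15/49<1/3$, the second claim follows. ∎

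**Lemma 3 (Cancellation across levels).**
$$
\mathbb E\Big[\sum_i\langle v^i,c(\tilde\theta_i)-c(\theta_1)\rangle+D\Big\|\sum_iv^i\Big\|\Big]\le\eta_K\nu N+\frac{\rho_0^2}{18\eta_0}.
$$

*Proof.* Let $F_j=\sum_i\langle v^i,c(\xi_j^i)\rangle$. The first sum in the statement is $F_K-F_0$.

**Step 1 (one level).** On a block $b\in\mathcal P_{j+1}$,
$$
c(\xi_{j+1})-c(\xi_j)=J(\xi_j)u_j+r_b,\qquad \|r_b\|\le\frac{L\rho_j^2}{2}\le\frac{\omega_j\rho_j}{36}.
$$
The remainder $r_b$ is constant on $b$, so its total contribution is $\langle Z_b,r_b\rangle$. Since $u_j^i$ is fixed before the coins of arrival $i$, unbiasedness gives
$$
\mathbb E[F_{j+1}-F_j]\le\mathbb E\sum_i\langle\hat g_j^i,u_j^i\rangle+\frac{\omega_j\rho_j}{36}S_{j+1}.
$$

Let a block of $\mathcal P_j$ have children $b_1,b_2,\dots$. On $b_k$ we have $u_j=-\eta_j\sum_{l<k}Y_{b_l}$, and the parent's $X$ equals $\sum_lY_{b_l}$. Expanding its squared norm gives
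$$
\sum_i\langle\hat g_j^i,u_j^i\rangle=\frac{\eta_j}{2}\Big(\sum_{b\in\mathcal P_{j+1}}\|Y_b\|^2-\sum_{b\in\mathcal P_j}\|X_b\|^2\Big).
$$
By Lemma 2,
$$
\mathbb E[F_{j+1}-F_j]\le\frac{\eta_j}{2}(U_{j+1}-U_j)+\frac{\omega_j\eta_j}{6}U_{j+1}+\frac{\omega_j\rho_j}{36}S_{j+1}. \tag{7}
$$

**Step 2 (the comparator).** The triangle inequality gives $\mathbb E\|\sum_iv^i\|\le S_j$ for every $j$. Also $D=\sum_{j<n}\rho_j/12$. Hence
$$
D\,\mathbb E\Big\|\sum_iv^i\Big\|\le\sum_{j<n}\frac{\rho_j}{12}S_{j+1}. \tag{8}
$$

**Step 3 (telescoping).** Sum (7) over $j<K$ and add (8). The coefficient of $S_{j+1}$ is $a_j=\rho_j/9$ for $j<n$, and $a_j=\omega_j\rho_j/36$ for $j\ge n$. In both cases, $\rho_j=\eta_j\lambda_j$ and (4) imply $3a_j/(2\lambda_{j+1})\le\omega_j\eta_j/3$. Lemma 2 then gives
$$
a_jS_{j+1}\le\frac{\rho_0\lambda_{j+1}}{18}+\frac{\omega_j\eta_j}{3}U_{j+1}.
$$
Because $\omega_j\eta_j=\eta_{j+1}-\eta_j$, the total is at most
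$$
\sum_{j<K}\frac{\eta_{j+1}U_{j+1}-\eta_jU_j}{2}+\frac{\rho_0}{18}\sum_{j<K}\lambda_{j+1}\le\frac{\eta_KU_K}{2}+\frac{\rho_0\lambda_0}{18}.
$$
Finally, $U_K\le2\nu N$ by Lemma 1, and $\lambda_0=\rho_0/\eta_0$. ∎

**Lemma 4 (Movement).** $\mathbb E\sum_{i\le N}\|\tilde\theta_{i+1}-\tilde\theta_i\|\le3\eta_K\Gamma N$.

*Proof.* Phase 3 can be described as follows. When a block $b\in\mathcal P_j$ finishes, subtract $\eta_{j-1}Y_b$ from $u_{j-1}$ if $j\ge1$. Also add $\eta_jX_b$ to $u_j$ if $j<K$, which resets that offset.

The block thus moves the iterate by $\eta_jX_b-\eta_{j-1}Y_b$, with the first term absent for $j=K$ and the second absent for $j=0$. Expand these block sums and apply the triangle inequality. Each arrival is charged at most
$$
\eta_0\|\hat g_0\|+\sum_{0<j<K}\|\eta_j\hat g_j-\eta_{j-1}\hat g_{j-1}\|+\eta_{K-1}\|\hat g_{K-1}\|.
$$
Since the step sizes increase with $j$, this is at most $2\eta_K\max_j\|\hat g_j\|+\eta_K\sum_j\|\hat g_{j+1}-\hat g_j\|$. Lemma 1 completes the proof. ∎

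**Lemma 5 (Delay).** *Suppose a learner processes arrivals one at a time, plays its current iterate, and stays in a set on which $c$ is $\kappa$-Lipschitz. For the analysis, process all outstanding feedback after round $T$. Then*
$$
\sum_{t\le T}\langle v_t,c(\theta_t)\rangle\le\sum_{i\le T}\langle v^i,c(\tilde\theta_i)\rangle+\kappa\sigma\sum_{i\le T}\|\tilde\theta_{i+1}-\tilde\theta_i\|.
$$

*Proof.* If round $s$ is processed as arrival $i$, then $\|\theta_s-\tilde\theta_i\|$ is at most the total length of the moves made while $s$ waited. During a move in round $t$, the waiting rounds lie in $Q_{t-1}\cup\{t\}$ and exclude the one being processed. Each move is therefore counted at most $\sigma$ times. The same holds after round $T$. ∎

**Main proof of Theorem 1.** By convexity,
$$
\mathrm{Regret}_T\le\sum_t\langle v_t,c(\theta_t)-c(\theta_1)\rangle+D\Big\|\sum_tv_t\Big\|.
$$
Let $\tau=3\sigma+1/\delta=3(\sigma+T/M)$. Lemmas 3–5, the bound $\kappa\le\Gamma$, and (3) give
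$$
\mathbb E\,\mathrm{Regret}_T\le5\cdot2^n\eta_0\Gamma^2T\tau+\frac{\rho_0^2}{18\eta_0}=\frac{19}{18}\,\rho_0\Gamma\,2^{n/2}\sqrt{T\tau}.
$$
Now use $\rho_0\Gamma=24\kappa D$, $2^{n/2}\le\sqrt2\cdot2^{108\beta}$ and $\frac{19}{18}\cdot24\sqrt6<63$. For the exact variant, the argument applies to each realized sequence. ∎

### A.2 Proof of Theorem 2 (Optimality)

Take $\ell_t(y)=|y-\zeta_tD|$ with $\zeta_t\in\{\pm1\}$, and constant delay $\sigma$. We may let a pass reveal $\zeta_s$, which only helps the learner. If $\bar\theta_t$ is $\theta_t$ clipped to $[-D,D]$, then $\ell_t(\theta_t)\ge D-\zeta_t\bar\theta_t$.

**Step 1 (delay).** Use one independent fair sign on each run of $\sigma+1$ consecutive rounds. A run's sign is unknown throughout that run, so the learner's expected loss is at least $DT$. The best comparator loses $DT-D|\sum_t\zeta_t|$. The squared run lengths sum to at least $(\sigma+1)T/2$. Khintchine's inequality, with constant $1/\sqrt2$, gives expected regret at least $\frac D2\sqrt{(\sigma+1)T}$.

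**Step 2 (budget).** Use independent signs with common mean $+e$ or $-e$, where $e=1/(4\sqrt M)$. Each newly revealed sign contributes relative entropy $e\ln\frac{1+e}{1-e}\le3e^2$. By the chain rule, the two transcript laws have relative entropy at most $3e^2M=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$.

Averaged over the two laws, with comparators $\pm D$, the expected regret in each round is at least
$$
e\Big(D-\tfrac12(\mathbb E_+\bar\theta_t-\mathbb E_-\bar\theta_t)\Big)\ge\tfrac23eD.
$$
One of the laws therefore gives expected regret at least $DT/(6\sqrt M)$.

**Step 3 (combining).** If $R$ is the larger of the two bounds, then $D^2(\sigma T+T^2/M)\le40R^2$. ∎

### A.3 Proof of Theorem 3 (Cost of Eviction)

**Step 1 (the predictor).** Write $\theta=(x,h)\in\mathbb C\times\mathbb R$, with the real inner product, and start at $\theta_1=0$. Put $\gamma=\beta/4\le1/112$ and
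$$
c=2c_0,\qquad c_0(x,h)=\big((1+\mathrm i\gamma h)x,\ h\big).
$$
The Jacobian of $c_0$ is $\gamma$-Lipschitz and equals the identity at 0. On the ball of radius 56, it is within $1/2$ of the identity. So A2 holds with $D=2$, $\kappa=3$ and $L=2\gamma$.

Use losses $\ell_t(y)=\frac12\langle(z_t,a_t),y\rangle$ with $|z_t|,|a_t|\le1$. Then
$$
\mathrm{Regret}_T=\sum_t\langle(z_t,a_t),c_0(\theta_t)\rangle+\Big\|\sum_t(z_t,a_t)\Big\|.
$$
Telescoping (2) gives
$$
\theta_{t+1}=-\eta\sum_{s\le t-\sigma}g_s\big(\theta_{\min\{t,\,s+\sigma+m\}}\big). \tag{9}
$$
Let $B=\sigma+1$, and let $R$ be the largest regret among the sequences below.

**Step 2 (small and large steps).** If all $z_t=0$, then $x_t=0$ and $h_t=-\eta\sum_{s\le t-B}a_s$.

First take $a_t=1$ for the first $k=\min\{T,\lceil1/\eta\rceil\}$ rounds, and zero afterward. The regret is at least $k-\eta k(k-1)/2\ge k/2$, so
$$
R\ge\tfrac12\min\{T,1/\eta\}. \tag{10}
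$$

Next, if $T\ge4B$, repeat four runs of length $B$ with values $1,0,-1,0$, and pad the end with zeros. Each period costs $\eta B^2$, and there are at least $T/(8B)$ periods. If $T<4B$, taking $a_t=1$ on only the first $\min\{T,B\}$ rounds gives regret at least $T/4$. In either case,
$$
R\ge\tfrac T8\min\{1,\eta B\}. \tag{11}
$$

**Step 3 (a loop).** Let $\phi=\min\{\eta,1/(m+B)\}$. Define
$$
\tilde x_k=e^{\mathrm i\phi(k-1)}-1,\qquad z_k=\frac{\tilde x_k-\tilde x_{k+1}}{\eta}=-\mathrm i\,\zeta\,e^{\mathrm i\phi(k-1/2)},\qquad \zeta=\frac{2\sin(\phi/2)}{\eta}.
$$
Then $\phi/(2\eta)\le\zeta\le1$, and every sum of consecutive $z_k$ has modulus at most $2/\eta$. Define $a_k$ through its partial sums:
$$
\sum_{s\le k}a_s=-\gamma\sum_{s\le k}\langle z_s,\mathrm i\tilde x_{\min\{k,s+m\}}\rangle. \tag{12}
$$
Taking differences gives
$$
a_k=-\gamma\Big[\langle z_k,\mathrm i\tilde x_k\rangle+\Big\langle\sum_{s=\max\{1,k-m\}}^{k-1}z_s,\ \mathrm i(\tilde x_k-\tilde x_{k-1})\Big\rangle\Big].
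$$
Thus $|a_k|\le4\gamma\zeta\le1$, and the losses are admissible.

At points with $h=0$, we have $g_s(x,0)=(z_s,\ a_s+\gamma\langle z_s,\mathrm ix\rangle)$. Induction using (9) and (12) shows that $\theta_t=(\tilde x_{\max\{1,t-\sigma\}},0)$ for every $t$.

Direct calculation gives
$$
\langle z_s,\tilde x_k+1\rangle=\zeta\sin\big(\phi(s-k+\tfrac12)\big)\ge0\qquad(0\le s-k\le\sigma),
$$
$$
\langle z_s,\mathrm i(\tilde x_k+1)\rangle=-\zeta\cos\big(\phi(k-s-\tfrac12)\big)\le-\zeta/2\qquad(0\le k-s\le m).
$$
By the first line, the learner's total loss is at least $-2/\eta$. By the second line and (12), $\sum_{s\le T}a_s\ge\gamma(\zeta T/2-2/\eta)$. Therefore
$$
R\ge\frac{\gamma T}{4}\min\Big\{1,\frac1{\eta(m+B)}\Big\}-\frac4\eta. \tag{13}
$$

**Step 4 (combining).** If $T\le1/\eta$, then (10) proves the theorem. Otherwise $4/\eta\le8R$, and (13) yields
$$
R\ge\frac{\gamma T}{36}\min\Big\{1,\frac1{\eta(m+B)}\Big\}.
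$$
Let $r=\sqrt{B/(m+B)}$. If $\eta B\le r$, the last bound is at least $\gamma Tr/36$. If $\eta B>r$, then (11) is at least $Tr/8$. Since $\gamma/36=\beta/144$, the theorem follows. ∎

### A.4 Proof of Theorem 4 (Thin Neighborhoods)

We first build a slow learner that stays in $\Theta$. AGT then pays for its remaining error using only the margin.

We use the standard OGD bound [21]. For $B$ linear losses with gradients of norm at most $G$, projected OGD with step $r/(G\sqrt B)$ has regret at most $rG\sqrt B$ against every feasible point within $r$ of its start.

**Lemma 6 (A slow feasible learner).** *For every $\alpha>0$ there are $k$ and $N_0$, depending only on $\alpha,\kappa,L,D$, and a deterministic online rule with the following property. Given vectors $Z_1,\dots,Z_{N_0}$ of norm at most $A$, it chooses $x_i\in\Theta$ before seeing $Z_i$ and achieves*
$$
\sum_{i\le N_0}\langle Z_i,c(x_i)-y\rangle\le\alpha AN_0\qquad\text{for all }y\in c(\Theta).
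$$
*It accesses $Z_i$ only through $J(\xi)^\top Z_i$ at $k$ points chosen before seeing $Z_i$.*

*Proof.* Fix $a\in(0,1)$ and integers $B,k$. Identify the $N_0=B^k$ indices with the leaves of a complete $B$-ary tree, from left to right. The root has anchor $\theta_1$.

A node with anchor $\xi$ runs projected OGD from $\xi$ on the set $\{\theta\in\Theta:\|\theta-\xi\|\le aD\}$. Its iterates are the anchors of its successive children. When a child finishes, the node receives $J(\xi)^\top$ times the sum of that child's vectors. The leaf anchors are the $x_i$.

Fix $y\in c(\Theta)$. At this node, the point $\xi'=c^{-1}((1-a)c(\xi)+ay)$ lies in $\Theta$ and within $aD$ of $\xi$. If the node has $N'$ leaves, its linearized regret against $\xi'$ is at most $\kappa aDAN'/\sqrt B$. The Taylor remainders at the child anchors and at $\xi'$ add at most $La^2D^2AN'$.

Let $R_j$ be the sum in the statement with each $x_i$ replaced by the anchor of its depth-$j$ ancestor. Since $c(\xi')-y=(1-a)(c(\xi)-y)$,
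$$
R_{j+1}\le(1-a)R_j+AN_0\big(\kappa aD/\sqrt B+La^2D^2\big),\qquad R_0\le DAN_0.
$$
Hence
$$
R_k\le AN_0\big[D(1-a)^k+\kappa D/\sqrt B+LaD^2\big].
$$
Choose $a$, then $B$ and $k$, so that each term in brackets is at most $\alpha/3$. ∎

**Main proof of Theorem 4.** For (b), apply Lemma 6 to individual adjoints with $A=1$, restarting every $N_0$ rounds. The last incomplete run costs at most $DN_0$.

For (a), let $D'=\varepsilon/28$ and $\Lambda=\kappa\sqrt{(\sigma+1)T}$. Constants in $O(\cdot)$ depend only on $\kappa,L,D,\varepsilon$.

**Step 1 (epochs).** Process feedback in arrival order. End an epoch as soon as its sum of $g_s(\theta_1)$ has norm at least $\Lambda$. Every epoch then has adjoint sum $\|Z\|\le\Lambda+\kappa\le2\Lambda$. A finished epoch has $\|Z\|\ge\Lambda/\kappa$, so at most $\kappa T/\Lambda$ epochs finish.

Choose a center $x\in\Theta$ for each epoch by Lemma 6, with $A=2\Lambda$ and $\alpha=D'/(4\kappa)$. Restart that rule after each group of $N_0$ epochs.

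**Step 2 (inside an epoch).** Run a fresh copy of the exact variant from $x$, with $D'$ in place of $D$. It stays within $28D'=\varepsilon$ of $x$. Choose $\eta_0$ so that $\rho_0^2/(18\eta_0)=D'\Lambda/(2\kappa)$. Then $\eta_K=O(1/\Lambda)$ and $K=O(\log(2T))$. For an epoch with $N$ arrivals, Lemma 3 gives
$$
\sum_i\langle v^i,c(\tilde\theta_i)-c(x)\rangle\le-D'\|Z\|+\frac{D'\Lambda}{2\kappa}+\eta_K\Gamma^2N.
$$

**Step 3 (cancellation).** In a finished epoch, the first two terms on the right sum to at most $-D'\Lambda/(2\kappa)=-\alpha A$. Over a complete group, this cancels the bound of Lemma 6. Apart from the terms $\eta_K\Gamma^2N$, the last incomplete group costs at most $2\Lambda DN_0+D'\Lambda/(2\kappa)$. Thus, for every $y\in c(\Theta)$,
$$
\sum_{i\le T}\langle v^i,c(\tilde\theta_i)-y\rangle\le O(\Lambda+T/\Lambda).
$$

**Step 4 (delay).** By Lemma 4, movement inside epochs totals $O(T/\Lambda)$. Each change of epoch moves the iterate by at most $D+\varepsilon$, which adds $O(T/\Lambda)$. Lemma 5 and convexity give
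$$
\mathrm{Regret}_T\le O\big(\Lambda+(\sigma+1)T/\Lambda\big)=O\big(\sqrt{(\sigma+1)T}\big).
$$
Each arrival uses at most $K+k+2$ passes. ∎
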